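# A Matrix-Free Proof of Logarithmic Regret for Smooth Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Agarwal and Hazan that Smooth Prediction, which is "Follow the Leader" with a logarithmic barrier, has logarithmic regret. Earlier analyses measure each step with an inverse matrix and add up the steps with a log-determinant inequality. We replace both stages by one application of $\cosh z\le e^{z^2/2}$ under an integral that is never evaluated. The proof uses no inverse, determinant, trace or eigenvalue.

The resulting bound is stronger than the original one, and its coefficient of $\log T$ is exact for this algorithm. The guarantee for *universal portfolio management* follows as a corollary.

## 1 Introduction

In each of $T$ rounds, a player commits to a distribution $p$ over $n$ actions. A payoff vector $x_t$ and a concave function $f_t$ are then revealed, and the player earns $f_t(px_t)$, where $px_t$ is the inner product. Write $p_{t-1}$ for the distribution used in round $t$, and $\mathcal S^n$ for the simplex. The player's *regret* is

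$$R\triangleq\max_{p\in\mathcal S^n}\sum_{t=1}^T f_t(px_t)-\sum_{t=1}^T f_t(p_{t-1}x_t).$$

The motivating example is Cover's portfolio problem [Cov91], where $x_t$ lists the price relatives of $n$ stocks and $f_t$ is the logarithm.

Agarwal and Hazan [AH05] proposed the algorithm Smooth Prediction for this game. Their main theorem concerns payoffs with $0\le f_t\le\omega$, $|f_t'|\le G$ and $f_t''\le-H$. It states that

$$R\le 4n\frac{G^2}{H}\log(\omega nT).\tag{1}$$

### 1.1 Our Results

Our main contribution is a simpler proof of this theorem, for the same algorithm and the same payoff functions. Its tools are Taylor's theorem, the Cauchy–Schwarz inequality and the bound $\cosh z\le e^{z^2/2}$, together with a shift, a reflection and a rescaling of an integral. The central step is the single display (4).

For all values of the parameters we obtain

$$R\le (n-1)\left(\frac{G^2}{2H}\log(1+2\omega nT)+\log T\right)+\omega .$$

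Inequality (1) needs a normalization that [AH05] leaves unstated. For example, its right side is negative when $\omega nT<1$. We prove (1), with its constant 4, whenever $\omega nT\ge2$ and $G^2/H\ge 2/7$. A separate example, which the proof does not use, shows that (1) becomes false if $2/7$ is replaced by any smaller number.

### 1.2 Connection to "Follow The Leader"

The proof in [AH05] first compares the algorithm with a player who sees one round ahead, using the induction of Kalai and Vempala [KV05]. It then solves a linear system for $p_t-p_{t-1}$, proves a monotonicity lemma for matrix inverses, proves a log-determinant inequality, and estimates a determinant. The analysis of Follow-The-Leader by Hazan, Agarwal and Kale [HAK07] has a similar structure.

The shortest earlier route we know is to specialize the modern analysis of regularized leaders [McM17, Ora19]. It has four steps, in which $A_t$ denotes the accumulated curvature matrix.

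1. Telescope the optimal values of the regularized objectives.
2. Bound each resulting gap by a multiple of the squared dual norm $x_t^\top A_t^{-1}x_t$.
3. Bound that quantity by a multiple of $\log(\det A_t/\det A_{t-1})$, using the formula for the determinant of a rank-one update.
4. Bound $\det A_T$ through the eigenvalues of $A_T$.

Steps 3 and 4 form the *elliptical potential lemma* [CL06, Section 11.7]. A compact recent treatment of step 3 appears in [PZ26, Lemmas 7 and 8].

We keep step 1 and the Taylor estimate with which step 2 begins. We also keep the device of mixing the best distribution with the uniform one [AH05, Claim 2], which is related to the shrinking argument of [BK97]. The new part is that each gap is charged directly to the decrease of a Gaussian integral, by symmetry. The dual norm never arises, so no lemma is needed to sum it.

Evaluating our integral would give a multiple of $(\det A_t)^{-1/2}$. Thus the potential is the classical one, and what we contribute is a way to control it without matrix algebra.

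### 1.3 Other related work

Integrals have served as potentials in this area since [Cov91]. Gaussian integrals appear in the work of Vovk [Vov01], Koolen [Koo16], and van der Hoeven, van Erven and Kotłowski [HEK18] on exponential weights. They also appear in the method of mixtures [APS11]. These arguments compute the Gaussian explicitly. In particular, the bound of [HEK18] for quadratic losses still contains the sum of squared dual norms. The inequality for $\cosh$ is the familiar one behind Hoeffding's bound for random signs. Carpentier, Vernade and Abbasi-Yadkori [CVA20] give another proof of the elliptical potential lemma, based on the inequalities of Weyl and von Neumann.

For portfolios with no bound on the gradients, Zimmert, Agarwal and Kale [ZAK22] show that the regret of the log-barrier leader can be exponential in $n$. Like our example in Appendix A, their argument bounds the regret from below by the terms that occur in the upper bound. Jézéquel, Ostrovskii and Gaillard [JOG22] obtain regret $O(n\log(T+n))$ in that setting by adding a volumetric barrier to the algorithm.

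## 2 Notation and Theorem Statements

We take $n\ge2$, since the regret is zero when $n=1$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\vec 1$ is the all-ones vector.

The payoff vectors $x_1,\dots,x_T\in\mathbb R^n$ are arbitrary. Each $f_t$ is twice differentiable on the interval $\{px_t:p\in\mathcal S^n\}$. On that interval it satisfies the three assumptions of [AH05], with positive constants $\omega,G,H$:

1. $0\le f_t\le\omega$.
2. $|f_t'|\le G$.
3. $f_t''\le -H$.

We put $\kappa\triangleq G^2/H$, and denote by $p^*$ a best fixed distribution in hindsight.

### 2.1 Smooth Prediction

For $0\le t\le T$ define

$$F_t(p)\triangleq\sum_{i=1}^n\log p(i)+\sum_{s=1}^t f_s(px_s),\qquad p_t\triangleq\operatorname*{argmax}_{p\in\mathcal S^n}F_t(p).$$

> **Smooth Prediction.** In round $t$, play $p_{t-1}$.

The function $F_t$ is strictly concave and tends to $-\infty$ at the boundary of the simplex. Hence $p_t$ exists, is unique, and has positive coordinates. Note that $p_0=\frac1n\vec1$.

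**Theorem 1 (main)** *For every $\alpha\in(0,1]$, the regret of Smooth Prediction satisfies*

$$R\le\frac{(n-1)\kappa}{2}\log(1+2\omega nT)+(n-1)\log\frac1\alpha+\alpha\omega T.\tag{2}$$

*In particular, if $\kappa\ge2/7$ and $\omega nT\ge2$, then*

$$R\le4n\frac{G^2}{H}\log(\omega nT).$$

The bound in Section 1.1 is the case $\alpha=1/T$.

**Corollary 2** *In the portfolio problem with all price relatives in $[r,1]$, where $0<r<1$, the regret of Smooth Prediction satisfies*

$$R\le 4n\frac1{r^2}\log(nT).$$

### 2.2 Range of the Parameters

For fixed $n,\omega,G,H$, Theorem 1 gives $R\le(n-1)(1+\kappa/2)\log T+O(1)$. In Appendix A we show that this coefficient is exact.

**Theorem 3** *Fix $n,\omega,G,H$ and any $\gamma<(n-1)(1+\kappa/2)$. There are inputs with $x_t\in[0,1]^n$ and arbitrarily large $T$ on which Smooth Prediction has regret at least $\gamma\log T$.*

If $\kappa<2/7$, then $(n-1)(1+\kappa/2)>4n\kappa$ for large $n$, and so (1) fails. The condition on $\kappa$ in Theorem 1 is therefore forced by the statement (1) itself.

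The two lemmas from which [AH05] deduces (1) add up to a slightly different expression, $4n\kappa\log(nT)+2n\log(\omega nT)$. Appendix B shows that our argument also gives that bound when $\omega nT\ge 2$, for every $\kappa$.

## 3 Proof of Main Theorem

Define the *gap* of round $t$ and the *cost of the barrier* by

$$\delta_t\triangleq F_t(p_t)-F_t(p_{t-1}),\qquad D\triangleq\sum_{t=1}^Tf_t(p^*x_t)-F_T(p_T)+F_0(p_0).$$

The payoff in round $t$ equals $F_t(p_t)-F_{t-1}(p_{t-1})-\delta_t$. Summing over $t$ gives

$$R=\sum_{t=1}^T\delta_t+D.\tag{3}$$

We bound the two parts in turn. The first contains the new argument.

**Lemma 4**
$$\sum_{t=1}^T\delta_t\le\frac{(n-1)\kappa}{2}\log(1+2\omega nT).$$

**Proof:** Let $U=\{u\in\mathbb R^n:\sum_iu(i)=0\}$, equipped with $(n-1)$-dimensional Lebesgue measure. Put

$$Q_t(u)\triangleq\|u\|^2+H\sum_{s=1}^t(ux_s)^2,\qquad Z_t\triangleq\int_Ue^{-Q_t(u)/(2\kappa)}\,du\in(0,\infty).$$

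Let $g_t=f_t'(p_{t-1}x_t)$. Since $p_{t-1}$ is an interior maximizer of $F_{t-1}$, the derivative of $F_t$ at $p_{t-1}$ along $u\in U$ is $g_t\,ux_t$. At every interior point $p$, the second derivative along $u$ is

$$-\sum_{i=1}^n\frac{u(i)^2}{p(i)^2}+\sum_{s=1}^tf_s''(px_s)(ux_s)^2\le-Q_t(u).$$

Taylor's theorem on the segment from $p_{t-1}$ to $p_t$ therefore gives

$$\delta_t\le m_t\triangleq\max_{u\in U}\Big[g_t\,ux_t-\tfrac12Q_t(u)\Big].$$

The bracket is a quadratic in $u$, so it equals $m_t-\frac12Q_t(u-v)$, where $v$ is its maximizer. Hence

$$e^{m_t/\kappa}Z_t=\int_Ue^{g_tux_t/\kappa}\,e^{-Q_t(u)/(2\kappa)}du=\int_U\cosh\Big(\frac{g_t\,ux_t}{\kappa}\Big)e^{-Q_t(u)/(2\kappa)}du\le Z_{t-1}.\tag{4}$$

The first equality is the shift by $v$, and the second averages over $u$ and $-u$. For the inequality, $\cosh z\le e^{z^2/2}$ and $g_t^2\le\kappa H$ bound the $\cosh$ factor by $e^{H(ux_t)^2/(2\kappa)}$, which cancels the last term of $Q_t$.

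Taking logarithms in (4) and summing, we get

$$\sum_{t=1}^T\delta_t\le\kappa\log\frac{Z_0}{Z_T}.$$

It remains to compare $Z_T$ with $Z_0$. Let $c-\ell$ and $c+\ell$ be the smallest and largest entries of $x_t$. Assumptions 3 and 1 give

$$H\ell^2\le2f_t(c)-f_t(c-\ell)-f_t(c+\ell)\le2\omega.$$

For $u\in U$, the Cauchy–Schwarz inequality gives $(ux_t)^2=\big(u(x_t-c\vec1)\big)^2\le n\ell^2\|u\|^2$. Thus $Q_T\le(1+2\omega nT)\,Q_0$ on $U$. Rescaling $u$ yields $Z_T\ge(1+2\omega nT)^{-(n-1)/2}Z_0$. $\square$

The second part is standard. We include its proof in Section 3.1.

**Lemma 5** *For every $\alpha\in(0,1]$ we have $D\le(n-1)\log\frac1\alpha+\alpha\omega T$.*

**Proof:** [Theorem 1] Inequality (2) follows from (3) and Lemmas 4 and 5.

Now suppose that $z=\omega nT\ge2$ and $\kappa\ge2/7$, and take $\alpha=2/z$. Then $1+2z\le3z$ and $\alpha\omega T=2/n\le n/2$. The last two terms of (2) are nonnegative, so we may multiply them by $7\kappa/2\ge1$. This gives

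$$R\le\frac{n\kappa}{2}\Big[\log(3z)+7\log\frac z2+\frac72\Big]\le4n\kappa\log z,$$

because $\log(128/3)>7/2$. $\square$

### 3.1 Proof of Lemma 5

Let $q=(1-\alpha)p^*+\alpha p_0$. By concavity and Assumption 1, $f_t(qx_t)\ge f_t(p^*x_t)-\alpha\omega$. Every coordinate of $q$ is at least $\alpha/n$, and the largest is at least $1/n$. Therefore

$$F_T(p_T)\ge F_T(q)\ge F_0(p_0)-(n-1)\log\frac1\alpha+\sum_{t=1}^Tf_t(p^*x_t)-\alpha\omega T.\qquad\square$$

## 4 Application to Universal Portfolio Management

Adding a constant to the payoffs changes neither the algorithm nor its regret. We may therefore describe the portfolio problem by $f_t(z)=\log(z/r)$ on $[r,1]$. The assumptions hold with $\omega=\log(1/r)$, $G=1/r$ and $H=1$.

**Proof:** [Corollary 2] We have $\kappa=r^{-2}\ge\max\{1,\omega,\omega^2\}$ and $n\log(nT)\ge1$.

If $\omega>nT$, then $R\le\omega T\le\omega^2\le\kappa$, which suffices. Otherwise $1+2\omega nT\le(nT)^4$, and (2) with $\alpha=1/T$ gives

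$$R\le2n\kappa\log(nT)+n\log T+\omega\le4n\kappa\log(nT).\qquad\square$$

## 5 Conclusions

The logarithmic regret of Smooth Prediction comes from a symmetry. The linear term of a new payoff multiplies an even integrand, so it contributes only a $\cosh$ factor. The curvature of the same payoff cancels that factor. In the bound on the gaps, the leading factor $n-1$ enters only at the end, through the scaling of volume.

## A Proof of Theorem 3

We make both parts of (3) large on the same input. Constants in the $O$ notation may depend on $n,\omega,G,H$ and on the parameter $\varepsilon$ below.

**The input.** Put $h=H\varepsilon^2$ and $g=\varepsilon(G-H\varepsilon)$. Take $\varepsilon\in(0,\frac12]$ small enough that $g\ge4h$ and $g+h/2\le\omega/2$. For $y\in[-1,1]^n$, a *$y$-round* has payoff vector $x=\varepsilon(\vec1+y)$ and payoff function

$$f(z)=\frac\omega2+(G-H\varepsilon)(z-\varepsilon)-\frac H2(z-\varepsilon)^2,\qquad z\in[0,2\varepsilon].$$

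The payoff of $p$ in such a round is $\frac\omega2+g\,py-\frac h2(py)^2$, and Assumptions 1–3 hold.

Let $y_1,\dots,y_{n-1}$ be an orthonormal basis of $U$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. A *cycle* consists of the pairs of rounds $(y_1,-y_1),\dots,(y_{n-1},-y_{n-1})$. The input is $K$ cycles followed by $K$ rounds with $y=e_1$, so $T=(2n-1)K$.

**The gaps.** After each complete pair the linear terms cancel. Since $p_0$ maximizes $F_0$ and $p_0y_i=0$ for all $i$, the leader is then $p_0$.

Consider the middle of pair $j$ in cycle $k$. Up to a constant, the objective is

$$F_0(p)+g\,py_j-\frac h2\sum_{i=1}^{n-1}N_i(py_i)^2,\qquad N_j=2k-1,\quad N_i\ge2k-2.$$

Let $p_0+u$ be its maximizer. Comparing its value with the value at $p_0$ gives $h(k-1)\|u\|^2\le g\|u\|$, so $\|u\|=O(1/k)$.

The derivative of $F_0$ along $y_j$ is smooth near $p_0$ and vanishes at $p_0$. For large $k$, stationarity along $y_j$ therefore reads $g-h(2k-1)\,uy_j=O(1/k)$. Hence

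$$uy_j=\frac g{2hk}+O(k^{-2}).$$

Over this pair of rounds the optimal value $F_t(p_t)$ rises by $\omega$, while the player earns at most $\omega-g\,uy_j$. The two gaps thus add up to at least $g\,uy_j$. All gaps are nonnegative, so

$$\sum_{t=1}^T\delta_t\ge(n-1)\frac{g^2}{2h}\log K-O(1).$$

**The barrier.** Up to a constant, the final objective is

$$F_0(p)-Kh\|p-p_0\|^2+K\Big(g\,p(1)-\frac h2p(1)^2\Big).$$

For $i\ne1$, stationarity along $e_1-e_i$ at $p=p_T$ gives

$$\frac1{p(i)}=\frac1{p(1)}-2Kh\big(p(1)-p(i)\big)+K\big(g-h\,p(1)\big)\ge K(g-3h)\ge Kh.$$

By the optimality of $p^*$, it follows that

$$D\ge F_0(p_0)-F_0(p_T)\ge(n-1)\log K-O(1).$$

By (3), we conclude that $R\ge(n-1)\big(1+\frac{g^2}{2h}\big)\log T-O(1)$. Finally, $g^2/h=(G-H\varepsilon)^2/H$ tends to $\kappa$ as $\varepsilon\to0$. Choosing $\varepsilon$ small and then $K$ large proves the theorem. $\square$

## B The Two-Term Bound

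We show that for every $\kappa>0$, if $\omega nT\ge2$, then

$$R\le(n+1)\kappa\log(nT)+(n+1)\log(\omega nT).$$

This is at most $4n\kappa\log(nT)+2n\log(\omega nT)$, the sum of the bounds in Lemmas 4 and 7 of [AH05].

In the proof of our Lemma 4, replace the term $\|u\|^2$ of $Q_t$ by $(1+\kappa/T)\|u\|^2$. Since $\|p_t-p_{t-1}\|^2\le2$, the Taylor estimate becomes $\delta_t\le m_t+\kappa/T$. Display (4) is unchanged.

Assumptions 3 and 2 give $2H\ell\le f_t'(c-\ell)-f_t'(c+\ell)\le2G$, so $H\ell^2\le\kappa$. Hence $Q_T\le(1+nT^2)\,Q_0$ on $U$, and

$$\sum_{t=1}^T\delta_t\le\kappa+\frac{(n-1)\kappa}2\log(1+nT^2)\le(n+1)\kappa\log(nT).$$

Lemma 5 with $\alpha=2/(\omega nT)$ gives

$$D\le(n-1)\log(\omega nT)+\frac2n\le(n+1)\log(\omega nT).$$

Substituting both estimates into (3) completes the proof. $\square$
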